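# Generalization of Graph Neural Networks is Linearly Robust to $p$-Wasserstein Mismatch Exactly When $p\ge 3-2/d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) on geometric graphs are known to tolerate a mismatch of size $\gamma$ in the underlying manifold at a cost linear in $\gamma$, provided the mismatch is a deformation whose Jacobian is close to the identity. We ask what remains when only the size of the displacement is controlled, in the Wasserstein distance $W_p$. For smooth edge weights of bandwidth $\epsilon$ on any closed manifold of dimension $d\ge2$, we prove that the worst-case generalization gap has order
$$\min\Big\{1,\ \epsilon^2+(\gamma/\epsilon)^{\min\{p,2\}}+(\gamma^p/\epsilon^{p+1})^{d/(d-1)}\Big\}.$$
When $p<d-2$, the upper bound uses a cap on the node degrees. Linear robustness therefore survives exactly when $p\ge p_*=3-2/d$, and it requires $\epsilon\asymp\sqrt\gamma$. For smaller $p$ the optimal rate is $\gamma^{2p/(p+p_*)}$, even if the bandwidth is chosen after seeing the data. For smooth weights, the method also improves the best known eigenvalue error for noisy point clouds from $\epsilon+\gamma/\epsilon$ to its square.

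## 1 Introduction

A GNN on a geometric graph approximates a manifold neural network (MNN), and its generalization gap measures how far the two risks can differ. Wang, Cerviño and Ribeiro [1] bound this gap when the graph and the manifold come from mismatched models. Their mismatch is a map $\tau$ with
$$\operatorname{dist}(x,\tau(x))\le\gamma,\qquad \|J_x(\tau)-I\|_F\le\gamma ,$$
and it adds $O(\gamma)$ to the gap. Their point cloud experiment, however, adds Gaussian noise to every point. Such a perturbation is unbounded and has no Jacobian. This suggests a question:

*If only a moment of the displacement is known, which moment is needed for the gap to remain linear in $\gamma$?*

The answer is the moment of order $3-2/d$. Root mean square error suffices on surfaces, and in no higher dimension.

Two effects determine this exponent. First, displacements smaller than the bandwidth $\epsilon$ change the edge weights at order $\gamma/\epsilon$, but this change cancels in the network output and leaves $(\gamma/\epsilon)^2$. Second, emptying a shell of width $\epsilon$ disconnects the ball inside it. The cost of doing so scales with the area of the shell, while the damage scales with the volume of the ball. We prove that no mismatch does worse than these two effects.

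The contributions are the following.

1. We determine the worst-case gap up to constants, jointly in the mismatch size and the bandwidth (Theorem 1).
2. We identify the critical exponent, the optimal rate and the optimal bandwidth (Theorem 2).
3. We bound the gap of deep GNNs on adversarially displaced samples with outliers, without a bandlimiting assumption (Corollary 1).
4. We show that hard-threshold weights can fail to be linearly robust even for $p=\infty$, and we obtain second-order eigenvalue bounds for smooth weights (Propositions 1 and 2).

## 2 Related Works

### 2.1 Robustness of Geometric GNNs

The Jacobian condition in [1] comes from the deformation stability of MNNs [2]. Netto, Brown and Ruiz [3] allow arbitrary displacements and bound the change in a GNN through the norm of the change in its kernel matrix. Their bound is first order in the displacement and deteriorates as the bandwidth shrinks. Thorpe and Wang [4] certify Laplace learning against small adversarial perturbations.

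### 2.2 Graph Laplacians on Perturbed Point Clouds

Burago, Ivanov and Kurylev [5] and García Trillos, Gerlach, Hein and Slepčev [6] obtain eigenvalue errors $O(\epsilon+\gamma/\epsilon)$, where $\gamma$ is an $\infty$-transport distance. Perturbed metrics and bounded noise are treated in [7, 8], and random outlier noise in [9].

The closest result is that of Ageev and Aizenbud [10]. For arbitrary displacements bounded by $\gamma$ and Lipschitz kernels, they prove errors $O(\epsilon+\gamma/\epsilon)$ for eigenvalues and $O(\epsilon+\sqrt{\gamma/\epsilon})$ for eigenvectors. The worst-case bounds in [5, 6, 10] require every displacement to be smaller than the bandwidth, and they yield at best $\sqrt\gamma$.

### 2.3 Sources of the Techniques

Measuring the consistency of a graph Laplacian in a dual energy norm follows García Trillos, Li and Venkatraman [11] and Divol [12]. We combine this with the Aubin–Nitsche duality argument from finite elements. Lemma 3 is a graph analogue of the Sobolev approximation of functions with a small jump set [13, 14], where the exponent $d/(d-1)$ already appears. We prove it by Lipschitz truncation [15].

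## 3 Neural Networks on Manifolds

Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected manifold without boundary, of dimension $d\ge2$. Let $\mu$ be a probability measure on $\mathcal M$ with smooth positive density $\rho$, and let
$$\mathcal Lu=-\frac1{2\rho}\operatorname{div}(\rho^2\nabla u).$$
As in [1], a layer of an MNN applies heat filters and a nonlinearity:
$$f_l^{\,i}=\sigma\Big(\sum_j\sum_{k}h_{lk}^{ij}\,e^{-k\mathcal L}f_{l-1}^{\,j}\Big).$$
We fix the depth, the widths and a finite range $k=0,1,\dots$ of at least two taps. The class $\mathcal H$ consists of all coefficient arrays $\mathbf H$ with entries bounded by a fixed constant, which is at least one. The scalar output on input $f$ is $\Phi(\mathbf H,\mathcal L,f)$.

## 4 Geometric Graph Neural Networks

Let $K(v)=\kappa(|v|^2)$, where $\kappa$ is nonnegative, nonincreasing and zero on $(1,\infty)$. Normalize it by $\int_{\mathbb R^d}K(v)v_1^2\,dv=1$. We consider *smooth kernels*, for which $\kappa\in C^\infty[0,\infty)$, and the *indicator kernel* of [1], for which $\kappa$ is constant on $[0,1]$.

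For a probability measure $\nu$ on $\mathbb R^D$, define
$$a(z,z')=\epsilon^{-d-2}K\Big(\frac{z-z'}\epsilon\Big),\qquad \deg(z)=\epsilon^2\int a(z,z')\,d\nu(z'),$$
$$a_\nu(z,z')=\frac{a(z,z')}{\max\{1,\deg(z)/\Lambda,\deg(z')/\Lambda\}},\qquad L_\nu w(z)=\int a_\nu(z,z')\big(w(z)-w(z')\big)\,d\nu(z').$$
When $\nu$ is uniform on $N$ points, $L_\nu$ is a graph Laplacian and $\Phi(\mathbf H,L_\nu,f)$ is a GNN.

The *degree cap* $\Lambda\in[\Lambda_0,\infty]$ is fixed. Here $\Lambda_0=2^{d+1}C_\mu\kappa(0)$, where $\mu(\bar B(z,r))\le C_\mu r^d$ for all $z$ and $r$. The cap is inactive when $W_\infty(\mu,\nu)\le\epsilon$. Taking $\Lambda=\infty$ gives the usual unnormalized Laplacian.

## 5 Generalization of GNNs to Wasserstein Mismatch

### 5.1 Model Mismatch

A rough model has no Laplace operator, so we place the mismatch on the side of the graph. The graph is built from an arbitrary measure $\nu$ with $W_p(\mu,\nu)\le\gamma$, where transport cost is measured by Euclidean distance.

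**Assumption 1.** The activation $\sigma$ is 1-Lipschitz with $\sigma(0)=0$. The loss $\ell$ is 1-Lipschitz in each argument. The input $f$ and target $g$ are 1-Lipschitz functions $\mathbb R^D\to[-1,1]$.

**Assumption 2.** Either $p\ge d-2$ or $\Lambda<\infty$.

Thus no cap is needed for $d\le3$, nor for $d=4$ and $p\ge2$. Define the generalization gap
$$GA(\nu,\epsilon)=\sup_{\mathbf H\in\mathcal H,\,f,\,g}\left|\int\ell\big(\Phi(\mathbf H,\mathcal L,f),g\big)d\mu-\int\ell\big(\Phi(\mathbf H,L_\nu,f),g\big)d\nu\right|.$$

Upper bounds below hold under Assumptions 1 and 2. Lower bounds are for the ReLU and $\ell(y,y')=|y-y'|$, and hold for every $\Lambda$. The positive constants $c,C,\epsilon_0,\gamma_0$ may depend on $\mathcal M\subset\mathbb R^D$, $\rho$, $K$, $\Lambda$, $p$ and $\mathcal H$, but not on $\nu$, $\gamma$ or $\epsilon$. Throughout, $0<\epsilon\le\epsilon_0$.

### 5.2 Generalization of GNNs on Node-Level

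**Theorem 1.** *For a smooth kernel, $1\le p\le\infty$ and $\gamma\ge0$,*
$$\sup_{W_p(\mu,\nu)\le\gamma}GA(\nu,\epsilon)\ \asymp\ \min\left\{1,\ \epsilon^2+\Big(\frac\gamma\epsilon\Big)^{\min\{p,2\}}+\Big(\frac{\gamma^p}{\epsilon^{p+1}}\Big)^{\frac d{d-1}}\right\}.\tag{1}$$
*The last term is omitted when $p=\infty$.*

All proofs are in the appendix. Set
$$p_*=3-\frac2d,\qquad \theta=\min\Big\{1,\frac{2p}{p+p_*}\Big\},$$
with $\theta=1$ for $p=\infty$.

**Theorem 2.** *Let the kernel be smooth and $0<\gamma\le\gamma_0$.*

*(i) With $\epsilon=\gamma^{\theta/2}$, every $\nu$ with $W_p(\mu,\nu)\le\gamma$ satisfies $GA(\nu,\epsilon)\le C\gamma^\theta$.*

*(ii) There is a single $\nu$ with $W_p(\mu,\nu)\le\gamma$ such that $GA(\nu,\epsilon)\ge c\gamma^\theta$ for all $\epsilon\le\epsilon_0$.*

*(iii) The supremum in (1) is $O(\gamma^\theta)$ only if $\epsilon\asymp\gamma^{\theta/2}$.*

For example, the optimal rate under $W_2$ mismatch is $\gamma^{4d/(5d-2)}$.

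For samples, let $\gamma_N=(\log N/N)^{1/d}$ if $d\ge3$, and $\gamma_N=(\log N)^{3/4}N^{-1/2}$ if $d=2$.

**Corollary 1.** *Let the kernel be smooth, let $p_*\le p<\infty$, and draw $x_1,\dots,x_N$ independently from $\mu$. With probability at least $1-C/N$, the following holds simultaneously for all $z_1,\dots,z_N\in\mathbb R^D$. Suppose that*
$$\frac1N\sum_{i\notin I}|z_i-x_i|^p\le\gamma^p\quad\text{for some set }I\text{ with }|I|\le\alpha N,$$
*and that $\Lambda<\infty$ if $\alpha>0$. If $\epsilon^2=\gamma_N+\gamma+\alpha^{2/p_*}\le\epsilon_0^2$, the empirical measure $\nu$ of the $z_i$ satisfies*
$$GA(\nu,\epsilon)\le C\big(\gamma_N+\gamma+\alpha^{2/p_*}\big).$$

**Remark 1.** For $\alpha=0$ and $d\ge3$, this is the order $(\log N/N)^{1/d}+\gamma$ stated in [1], now with no condition on a Jacobian or on the largest displacement. By the triangle inequality, it also bounds the difference between the risks on a clean training graph and a corrupted testing graph.

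**Remark 2.** Robustness limits spatial resolution. If $\gamma>0$ is fixed and the bandwidth tends to zero with $N$, as in [1], the worst-case gap in (1) eventually has order one. The bandwidth should stop decreasing at $\gamma^{\theta/2}$, however many points are available.

### 5.3 Extensions to Hard Thresholds, Spectra and Graph Classification

Some regularity of the kernel is necessary for Theorem 2(i).

**Proposition 1.** *For the indicator kernel, the upper bound in (1) holds with middle term $\gamma/\epsilon$. Theorem 2(ii) holds for all $p$, and Theorem 2(i) holds for $p\le p_*/2$. On the flat torus $S^1\times S^1\subset\mathbb R^4$ with uniform $\mu$, however,*
$$\sup_{W_\infty(\mu,\nu)\le\gamma}GA(\nu,\epsilon)\ge c\gamma^{6/7}\qquad\text{for all }\epsilon\le\epsilon_0,\ \gamma\le\gamma_0 .$$

For smooth kernels and densities, we improve both bounds of [10].

**Proposition 2.** *Fix $k$ and a smooth kernel. Let $\nu$ have finite support, with $W_\infty(\mu,\nu)\le\gamma$ and $\epsilon+\gamma/\epsilon$ sufficiently small depending on $k$. Then*
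$$|\lambda_k(L_\nu)-\lambda_k(\mathcal L)|\le C_k\big(\epsilon^2+\gamma^2/\epsilon^2\big).$$
*Every corresponding unit eigenvector is within $C_k(\epsilon+\gamma/\epsilon)$ in $L^2(\nu)$ of a $\lambda_k(\mathcal L)$-eigenfunction composed with the nearest-point projection onto $\mathcal M$.*

Finally, our upper bounds on the gap come from an $L^1$ comparison of the network outputs. They therefore also hold, for each class manifold, in the graph classification setting of [1], where the output is averaged before the loss is applied.

## 6 Conclusion

Smooth weights and a bandwidth of order $\sqrt\gamma$ can replace the Jacobian condition on a model mismatch, exactly when the displacement is controlled in $L^p$ with $p\ge3-2/d$. We have not determined the rate for uncapped weights when $p<d-2$, or for the indicator kernel when $p>p_*/2$. We do not claim that the dependence on $N$ in Corollary 1 is optimal.

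## References

[1] Z. Wang, J. Cerviño, A. Ribeiro. Generalization of graph neural networks is robust to model mismatch. arXiv:2408.13878.

[2] Z. Wang, L. Ruiz, A. Ribeiro. Stability to deformations of manifold filters and manifold neural networks. *IEEE Trans. Signal Process.*, 2024.

[3] C. F. Deberaldini Netto, J. Brown, L. Ruiz. On the robustness of geometric graph neural networks to manifold perturbations. arXiv:2612.35909.

[4] M. Thorpe, B. Wang. Robust certification for Laplace learning on geometric graphs. arXiv:2104.10837.

[5] D. Burago, S. Ivanov, Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory*, 2014.

[6] N. García Trillos, M. Gerlach, M. Hein, D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs towards the Laplace–Beltrami operator. arXiv:1801.10108.

[7] D. Burago, S. Ivanov, Y. Kurylev. Spectral stability of metric-measure Laplacians. *Israel J. Math.*, 2019.

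[8] N. García Trillos, D. Sanz-Alonso, R. Yang. Local regularization of noisy point clouds: improved global geometric estimates and data analysis. arXiv:1904.03335.

[9] X. Cheng, B. Landa. Bi-stochastically normalized graph Laplacian: convergence to manifold Laplacian and robustness to outlier noise. arXiv:2206.11386.

[10] D. Ageev, Y. Aizenbud. Spectral stability and convergence of the unnormalized graph Laplacian on noisy point clouds. arXiv:2611.23573.

[11] N. García Trillos, C. Li, R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. Preprint, 2025.

[12] V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.

[13] E. De Giorgi, M. Carriero, A. Leaci. Existence theorem for a minimum problem with free discontinuity set. *Arch. Ration. Mech. Anal.*, 1989.

[14] F. Cagnetti, A. Chambolle, L. Scardia. Korn and Poincaré–Korn inequalities for functions with a small jump set. *Math. Ann.*, 2022.

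[15] E. Acerbi, N. Fusco. Semicontinuity problems in the calculus of variations. *Arch. Ration. Mech. Anal.*, 1984.

[16] J. Heinonen. *Lectures on Analysis on Metric Spaces*. Springer, 2001.

## Appendix A: Proofs

### A.1 Coupling the Two Models

Put $s=2$ for a smooth kernel and $s=1$ for the indicator. Fix $c_0\in(0,1/8]$ with $\kappa(64c_0^2)>0$.

Let $(X,Z)$ be any coupling of $\mu$ and $\nu$ on a probability space $\Omega$. Primes denote an independent copy, and $\partial w=w(\omega)-w(\omega')$. Write $a_Z=a_\nu(Z,Z')$ and $a_X=a(X,X')$, and define
$$Aw=\mathbb E'[a_Z\,\partial w],\qquad \mathcal E(w_1,w_2)=\tfrac12\mathbb E[a_Z\,\partial w_1\partial w_2],\qquad \|w\|_*^2=\mathcal E(w,w)+\|w\|_2^2 .$$
Let $\mathcal E_0$ be the same form with $a_X$, and let $Ju=u(X)$.

The operator $A$ is bounded, nonnegative and self-adjoint, and acts as $L_\nu$ on functions of $Z$. Both $e^{-A}$ and $e^{-\mathcal L}$ are symmetric Markov operators, so they contract $L^1$ and $L^\infty$.

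Define the relative displacement, the far event and the bad event by
$$U=|X-Z|/\epsilon,\qquad \mathcal F=\{U>c_0\},\qquad \mathcal B=\mathcal F\cup\{\deg(Z)>\Lambda_0\}.$$
Set
$$m=\mathbb P(\mathcal F),\qquad \beta=\mathbb E\min\{U,1\}^s,\qquad \Xi=\mathbb E\big[1_{\mathcal B}\min\{\deg(Z),\Lambda\}\big],$$
$$\eta^2=\epsilon^2+\beta+(m/\epsilon)^{d/(d-1)}+\Xi .$$
Our aim is to prove $GA\le C\eta^2$. Note that $m\le C\beta$, and that
$$\mathbb E\min\{1,|X-Z|\}\le\epsilon\,\mathbb E\min\{U,1\}+\mathbb P(U>1)\le\epsilon^2+2\beta .\tag{2}$$

**Lemma 1.** *We have $\mathbb P(\mathcal B)\le2m$, so $\Xi\le2\Lambda m$ when $\Lambda<\infty$. For any $\Lambda$ and any finite $p\ge\max\{1,d-2\}$,*
$$\Xi\le Cm+C\big(\mathbb E U^p/\epsilon\big)^{d/(d-1)}.$$

*Proof.* Split $\deg=\deg_{\rm near}+\deg_{\rm far}$ according to whether the neighbor lies in $\mathcal F^c$ or $\mathcal F$. The choice of $\Lambda_0$ gives $\deg_{\rm near}\le\Lambda_0/2$ everywhere. By symmetry,
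$$\mathbb E[1_{\mathcal F^c}\deg_{\rm far}(Z)]=\mathbb E[1_{\mathcal F}\deg_{\rm near}(Z)]\le m\Lambda_0/2 .$$
Since $\deg_{\rm far}(Z)>\Lambda_0/2$ on $\mathcal B\setminus\mathcal F$, that event has probability at most $m$. The same bounds give
$$\Xi\le Cm+\mathbb E[1_{\mathcal F}\deg_{\rm far}(Z)].$$

Partition $\mathbb R^D$ into cubes $Q_i$ of side $\epsilon$, and put $n_i=\epsilon^{-d}\mathbb P(\mathcal F,Z\in Q_i)$. The last expectation is at most $C\epsilon^d\sum n_i^2$. Fix a large constant $n_0$. The cubes with $n_i\le n_0$ contribute at most $Cm$.

For the other cubes, use $\mathbb P(U\le t,Z\in Q_i)\le C\epsilon^d(1+t)^d$. At least half of the mass counted by $n_i$ must then have $U\ge cn_i^{1/d}$. Hence
$$\sum_{n_i>n_0}n_i^{1+p/d}\le C\epsilon^{-d}\,\mathbb EU^p .$$
The condition $p\ge d-2$ says that $2(d-1)/d\le1+p/d$. Therefore
$$\epsilon^d\sum_{n_i>n_0}n_i^2\le\epsilon^d\Big(\sum_{n_i>n_0}n_i^{1+p/d}\Big)^{d/(d-1)}\le C\big(\mathbb EU^p/\epsilon\big)^{d/(d-1)}.\qquad\square$$

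### A.2 The Unperturbed Operator

**Lemma 2.** *Let $L_\epsilon$ be the uncapped operator built from $\mu$ and any normalized, bounded, nonnegative radial kernel supported in the unit ball. Then*
$$\langle L_\epsilon v,v\rangle\le C\|v\|_{H^1}^2,\qquad |\langle(L_\epsilon-\mathcal L)u,v\rangle|\le C\epsilon^j\|u\|_{H^2}\|v\|_{H^j}\quad(j=0,1,2).$$
*Moreover, $\mathcal L$ has a unit eigenfunction $\phi$, with eigenvalue $\lambda>0$, such that for all small $\epsilon$*
$$\langle L_\epsilon\phi,\phi\rangle\le\lambda-c\epsilon^2.\tag{3}$$

*Proof.* Since $|\exp_xy-x|^2=|y|^2+O(|y|^4)$, Taylor's formula writes this quantity as $y^\top S(x,y)y$, with $S=I+O(|y|^2)$ smooth and symmetric. Inverting $y\mapsto S^{1/2}y$ gives charts $\Gamma_x$, smooth in $(x,v)$, with
$$|\Gamma_x(v)-x|=|v|,\qquad \Gamma_x(v)=\exp_x\big(v+O(|v|^3)\big).$$
In these charts $\mu$ has density $\rho_x(v)=\rho(x)+\nabla\rho(x)\cdot v+O(|v|^2)$, and
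$$L_\epsilon u(x)=\epsilon^{-2}\int K(v)\Psi(x,\epsilon v)\,dv,\qquad \Psi(x,v)=\big(u(x)-u(\Gamma_xv)\big)\rho_x(v).$$

Expand $\Psi$ in $v$. Odd terms integrate to zero, and the quadratic term gives $\mathcal Lu$. Work in finitely many local orthonormal frames. For small $v$, the maps $x\mapsto\Gamma_xv$ are diffeomorphisms onto their images, uniformly close to the identity. Thus $\|\nabla_v^k\Psi(\cdot,v)\|_2\le C\|u\|_{H^k}$.

The integral form of the remainder now shows that $L_\epsilon-\mathcal L$ has norm $O(1)$ from $H^2$ to $L^2$, and $O(\epsilon^2)$ from $H^4$ to $L^2$. By symmetry, the same bounds hold from $L^2$ to $H^{-2}$ and to $H^{-4}$, respectively. Interpolation gives the stated inequalities.

For smooth $u$, one more term of the expansion gives $L_\epsilon u=\mathcal Lu-\epsilon^2Qu+O(\epsilon^4)$. Here $Q$ is a differential operator with principal part $c\rho\Delta_{\mathcal M}^2$, $c>0$. By Gårding's inequality, $\langle Q\phi,\phi\rangle>0$ for every eigenfunction of sufficiently large eigenvalue. This proves (3). $\square$

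### A.3 Repairing a Graph Signal

A signal of small graph energy can jump across a region that the mismatch has emptied. The next lemma removes all such jumps by changing the signal on a set of mass $O(\eta^2)$.

**Lemma 3.** *Suppose $\eta$ is sufficiently small and $\|w\|_*\le1$. There are $\tilde w\in H^1(\mathcal M)$ and an event $\mathcal S\supset\mathcal B$ such that*
$$\|\tilde w\|_{H^1}\le C,\qquad \mathbb P(\mathcal S)\le C\eta^2,\qquad \|1_{\mathcal S^c}(w-J\tilde w)\|_2\le C\epsilon .$$
*In particular, $\|w-J\tilde w\|_1\le C\eta$. If $m=0$, one can take $\mathcal S$ null.*

*Proof.* **Averaging.** Let $h=c_0\epsilon$. Take a maximal $h$-separated set $\{x_i\}$ for geodesic distance, with Voronoi cells $V_i$. Take a partition of unity $\psi_i$ supported in $B(x_i,2h)$, with $|\nabla\psi_i|\le C/\epsilon$. Write $i\sim j$ if $\operatorname{dist}(x_i,x_j)\le4h$.

Put $\Omega_i=\{X\in V_i\}\setminus\mathcal B$. Call $i$ *intact* if $\mathbb P(\Omega_i)\ge\mu(V_i)/2$, and *broken* otherwise. By Lemma 1, at most $Cm\epsilon^{-d}$ indices are broken. Let $w_i$ be the mean of $w$ on $\Omega_i$ for intact $i$, and zero otherwise.

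On $\Omega_i\times\Omega_j$ with $i\sim j$, the cap is inactive and $|Z-Z'|\le8h$. Hence $a_Z\ge c\epsilon^{-d-2}$ there. Summing over intact indices and applying Jensen's inequality gives
$$\epsilon^{d-2}\sum_{i\sim j}|w_i-w_j|^2+\epsilon^{-2}\sum_i\mathbb E\big[1_{\Omega_i}|w-w_i|^2\big]\le C.\tag{4}$$

Let $w^\circ=\sum w_i\psi_i$, so that $\|w^\circ\|_2\le C$. Let $O$ be the union of the balls $B(x_i,2h)$ with $i$ broken. Put $\chi=\min\{1,\operatorname{dist}(\cdot,O)/h\}$, with $\chi=1$ if $O$ is empty. Then
$$\mu\{\chi<1\}\le Cm,\qquad \|\nabla\chi\|_1\le Cm/\epsilon .$$
Almost everywhere on $V_i\setminus O$,
$$|w^\circ-w_i|+\epsilon|\nabla w^\circ|\le C\sum_{j\sim i,\ j\text{ intact}}|w_j-w_i|.$$
With $G=\chi|\nabla w^\circ|$, estimate (4) therefore gives
$$\|G\|_2\le C,\qquad \|1_{\mathcal B^c\cap\{X\notin O\}}(w-Jw^\circ)\|_2\le C\epsilon.\tag{5}$$
If $m=0$, take $\tilde w=w^\circ$.

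**Truncation.** Let $\mathsf M$ be the Hardy–Littlewood maximal operator, and put
$$\mathsf I_r\varphi(x)=\int_{B(x,r)}\varphi(y)\operatorname{dist}(x,y)^{1-d}\,d\mu(y),\qquad \mathsf I=\mathsf I_\infty .$$
We use the following standard facts on a compact manifold [16]. The operator $\mathsf M$ is bounded on $L^2$. For $\varphi\ge0$,
$$\mathsf I_r\varphi\le Cr\,\mathsf M\varphi,\qquad \mu\{\mathsf I\varphi>t\}\le C(\|\varphi\|_1/t)^{d/(d-1)}.$$
For Lipschitz $F$ and $r=C\operatorname{dist}(x,y)$,
$$|F(x)-F(y)|\le C\big(\mathsf I_r|\nabla F|(x)+\mathsf I_r|\nabla F|(y)\big).\tag{6}$$

For a small constant $c_1$, define
$$\mathcal G=\{\chi=1,\ \mathsf MG\le1/\eta,\ \mathsf I|\nabla\chi|\le c_1\}.$$
These facts give
$$\mu(\mathcal G^c)\le C\big(m+\eta^2+(m/\epsilon)^{d/(d-1)}\big)\le C\eta^2 .$$

Given $x,y\in\mathcal G$, put $b=|w^\circ(x)-w^\circ(y)|$ and $F=\chi\min\{|w^\circ-w^\circ(x)|,b\}$. Then $F(x)=0$, $F(y)=b$ and $|\nabla F|\le G+b|\nabla\chi|$. By (6),
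$$b\le C\operatorname{dist}(x,y)/\eta+Cc_1b .$$
For small $c_1$ the last term can be absorbed, so $w^\circ$ is $C/\eta$-Lipschitz on $\mathcal G$.

Extend it from $\mathcal G$ to a function $\tilde w$ on $\mathcal M$ with the same Lipschitz constant. The gradients of $\tilde w$ and $w^\circ$ agree almost everywhere on $\mathcal G$, so
$$\|\nabla\tilde w\|_2^2\le\|G\|_2^2+C\eta^{-2}\mu(\mathcal G^c)\le C.$$
Since $\mu(\mathcal G)\ge1/2$, Poincaré's inequality also gives $\|\tilde w\|_2\le C$. Take $\mathcal S=\mathcal B\cup\{X\notin\mathcal G\}$ and use (5). The $L^1$ bound follows from Cauchy–Schwarz on $\mathcal S$. $\square$

### A.4 Consistency to First and Second Order

Let $[u]=\|u\|_{W^{2,2d}}+\|\mathcal Lu\|_\infty$. Extend $u$ to a function $\bar u$ on $\mathbb R^D$ by nearest-point projection, multiplied by a fixed smooth cutoff equal to one near $\mathcal M$. Put $Tu=\bar u(Z)$. Sobolev embedding gives $\|\bar u\|_{C^1}\le C[u]$, so (2) yields
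$$\|Tu-Ju\|_1\le C\eta^2[u],\qquad \|Tu-Ju\|_2\le C\eta[u].\tag{7}$$

**Lemma 4.** *Suppose $\eta$ is sufficiently small and $[u],[v],\|w\|_*\le1$. Then*
$$\text{(a)}\quad|\mathcal E(Tu,w)-\langle J\mathcal Lu,w\rangle|\le C\eta,\qquad\qquad \text{(b)}\quad|\mathcal E(Tu,Tv)-\langle\mathcal Lu,v\rangle|\le C\eta^2 .$$

*Proof.* We begin with two estimates. First, $|\partial Tu|\le C\epsilon$ where $a_Z>0$, and $|\partial Ju|\le C\epsilon$ where $a_X>0$. Thus, for any $\mathcal S\supset\mathcal B$,
$$\mathbb E\big[1_{\mathcal S}\big(a_Z|\partial Tu|^2+a_X|\partial Ju|^2\big)\big]\le C\big(\Xi+\mathbb P(\mathcal S)\big).\tag{8}$$

Second, let $\mathbf n=1_{\{|X-X'|\le2\epsilon\}}$, and define
$$\Theta=1_{\mathcal B^c\times\mathcal B^c}\big(\epsilon^{d+2}|a_Z-a_X|+(U+U')\mathbf n\big).$$
This function is bounded and vanishes where $\mathbf n=0$. We claim that
$$\mathbb E\Theta^2\le C\,\mathbb E\Theta^s\le C\epsilon^d\beta.\tag{9}$$
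For a smooth kernel, this follows from $\Theta\le C(U+U')\mathbf n$ and $\mathbb E'\mathbf n\le C\epsilon^d$. For the indicator, the weights can differ only if $\big||X-X'|-\epsilon\big|\le2\epsilon\max\{U,U'\}$. The charts $\Gamma_x$ show that the shell $\{y:||X-y|-\epsilon|\le2\epsilon U\}$ has mass at most $C\epsilon^dU$ when $U\le c_0$. Symmetry then gives (9).

**Part (a).** Take $\tilde w$ and $\mathcal S$ from Lemma 3. Put $r=1_{\mathcal S^c}(w-J\tilde w)$ and $w^\sharp=J\tilde w+r$, so that $w^\sharp=w$ off $\mathcal S$. Lemma 2 for the indicator at bandwidth $2\epsilon$, together with $\|r\|_2\le C\epsilon$, gives
$$\epsilon^{-d-2}\,\mathbb E[\mathbf n|\partial w^\sharp|^2]\le C.\tag{10}$$
Lemmas 2 and 3 also give
$$\mathcal E_0(Ju,w^\sharp)=\langle L_\epsilon u,\tilde w\rangle+\langle JL_\epsilon u,r\rangle=\langle\mathcal Lu,\tilde w\rangle+O(\epsilon)=\langle J\mathcal Lu,w\rangle+O(\eta).$$

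It remains to compare $\mathcal E(Tu,w)$ with $\mathcal E_0(Ju,w^\sharp)$. Pairs with an endpoint in $\mathcal S$ contribute $O(\eta)$ to each, by (8), (10) and Cauchy–Schwarz. On the other pairs,
$$\partial w=\partial w^\sharp,\qquad |a_Z\partial Tu-a_X\partial Ju|\le C\epsilon^{-d-1}\Theta .$$
By (9) and (10), their contribution to the difference is $O(\sqrt\beta)$.

**Part (b).** By Lemma 2, it suffices to compare $\mathcal E(Tu,Tv)$ with $\mathcal E_0(Ju,Jv)$. Pairs with an endpoint in $\mathcal B$ contribute $O(\eta^2)$ to each, by (8). The other pairs contribute at most $C\epsilon^{-d}\mathbb E\Theta$ to the difference. By (9), this settles the indicator case.

For a smooth kernel, let $Y=Z$ off $\mathcal B$ and $Y=X$ on $\mathcal B$. Define
$$F(z,z')=a(z,z')\big(\bar u(z)-\bar u(z')\big)\big(\bar v(z)-\bar v(z')\big),\qquad \varphi(z)=\int F(z,y)\,d\mu(y).$$
Since $|F(Y,Y')|\le C\epsilon^{-d}\mathbf n$, we have $2\mathcal E(Tu,Tv)=\mathbb EF(Y,Y')+O(\eta^2)$. Moreover,
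$$\begin{aligned}\mathbb E[F(Y,Y')-F(X,X')]={}&2\,\mathbb E[\varphi(Y)-\varphi(X)]\\&+\mathbb E\big[F(Y,Y')-F(Y,X')-F(X,Y')+F(X,X')\big].\end{aligned}\tag{11}$$

The mixed derivative $\nabla_z\nabla_{z'}F$ involves no second derivatives of $\bar u$ or $\bar v$, and is bounded by $C\epsilon^{-d-2}$. The last expectation in (11) is therefore bounded in absolute value by
$$C\epsilon^{-d}\,\mathbb E[1_{\mathcal B^c\times\mathcal B^c}\,UU'\mathbf n]\le C\beta .$$

For the other term in (11), define
$$P(x)=1+\epsilon^{-1}\sup_{|z-x|\le2\epsilon}\big(|\nabla\bar u(z)-\nabla\bar u(x)|+|\nabla\bar v(z)-\nabla\bar v(x)|\big).$$
Morrey's inequality bounds $P(x)^{2d}$ by a constant times the average of $1+|\nabla^2u|^{2d}+|\nabla^2v|^{2d}$ over $B(x,C\epsilon)$. Hence $\|P\|_{L^2(\mu)}\le C$.

Fix $x\in\mathcal M$ and put $\Psi(\xi)=K(\xi)(\nabla\bar u(x)\cdot\xi)(\nabla\bar v(x)\cdot\xi)$. For $|z-x|\le\epsilon$, replacing $\bar u$ and $\bar v$ by their affine approximations at $x$ gives
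$$\nabla_zF(z,y)=\epsilon^{-d-1}\nabla\Psi\Big(\frac{z-y}\epsilon\Big)+O\big(\epsilon^{-d}P(x)\big)1_{\{|z-y|\le\epsilon\}}.$$
Integrate in $y$. Replacing $z$ by $x$ in the main term costs $O(|z-x|/\epsilon^2)$. Replacing $\mu$ by $\rho(x)$ times Lebesgue measure on the tangent plane then costs $O(1)$. The resulting integral vanishes because $\nabla\Psi$ is odd. Consequently
$$|\nabla\varphi(z)|\le CP(x)+C|z-x|/\epsilon^2 .$$
It follows that
$$\mathbb E|\varphi(Y)-\varphi(X)|\le C\,\mathbb E\big[1_{\mathcal B^c}\big(\epsilon UP(X)+U^2\big)\big]\le C(\epsilon^2+\beta).\qquad\square$$

### A.5 Heat Flow and the Upper Bound in Theorem 1

**Theorem 3.** *For every coupling, either type of kernel, and every $f\in L^\infty(\mathcal M)$,*
$$\|e^{-A}Jf-Je^{-\mathcal L}f\|_1\le C\eta^2\|f\|_\infty .$$

*Proof.* Assume $\|f\|_\infty\le1$. The left side is at most $2$, so we may assume that $\eta$ is small.

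Let $\zeta$ lie on the contour $\mathcal C=\{1+te^{\pm3\pi i/4}:t\ge0\}$. Write $C_\zeta$ for a quantity bounded by $C(1+|\zeta|)^C$. Extend all pairings complex-bilinearly, and put $b=\mathcal E+\zeta\langle\cdot,\cdot\rangle$. Since $|\zeta+y|\ge(1+y)/\sqrt2$ for $y\ge0$,
$$|b(w,w^{\rm c})|\ge\|w\|_*^2/\sqrt2,\tag{12}$$
where $w^{\rm c}$ is the complex conjugate.

Take $\psi\in L^\infty(\Omega)$ with $\|\psi\|_\infty\le1$. The conditional expectation $J^*\psi$ is also bounded by one. Let
$$u=(\zeta+\mathcal L)^{-1}f,\qquad v=(\zeta+\mathcal L)^{-1}J^*\psi .$$
We have $\|u\|_2\le\sqrt2$ and $(1+\mathcal L)u=f+(1-\zeta)u$. Finitely many applications of elliptic $L^q$ regularity and Sobolev embedding give $[u]\le C_\zeta$. Likewise $[v]\le C_\zeta$.

Define the residuals
$$r_u(w)=\langle Jf,w\rangle-b(Tu,w),\qquad r_v(w)=\langle\psi,w\rangle-b(Tv,w).$$
Lemma 4(a) and (7) give $|r_u(w)|\le C_\zeta\eta\|w\|_*$. The same bound holds for $r_v$. Indeed, its only additional term is
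$$\langle\psi-JJ^*\psi,w\rangle=\langle\psi-JJ^*\psi,w-J\tilde w\rangle,$$
which Lemma 3 bounds by $C\eta\|w\|_*$.

The error $w_0=(\zeta+A)^{-1}Jf-Tu$ satisfies $b(w_0,\cdot)=r_u$. By (12), $\|w_0\|_*\le C_\zeta\eta$. Symmetry of $b$ gives
$$\langle\psi,w_0\rangle=r_v(w_0)+r_u(Tv).$$
The first term is bounded by $C_\zeta\eta^2$. So is the second, by Lemma 4(b) and (7), because
$$r_u(Tv)=\langle J\mathcal Lu,Tv-Jv\rangle+\big(\langle\mathcal Lu,v\rangle-\mathcal E(Tu,Tv)\big)+\zeta\langle Ju-Tu,Tv\rangle .$$

Taking the supremum over $\psi$ and using (7), we obtain
$$\|(\zeta+A)^{-1}Jf-J(\zeta+\mathcal L)^{-1}f\|_1\le C_\zeta\eta^2 .$$
Finally, use $e^{-y}=\frac1{2\pi i}\int_{\mathcal C}e^\zeta(\zeta+y)^{-1}d\zeta$ for $y\ge0$. The factor $e^\zeta$ decays exponentially along $\mathcal C$, which proves the claim. $\square$

Now let $w$ and $u$ be corresponding features of the GNN and the MNN. Theorem 3 and contractivity give
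$$\|e^{-kA}w-Je^{-k\mathcal L}u\|_1\le\|w-Ju\|_1+Ck\eta^2\|u\|_\infty .$$
All features are uniformly bounded. By (2), the inputs $f(Z),f(X)$ and the targets $g(Z),g(X)$ differ by $O(\eta^2)$ in $L^1$. Induction over the layers and Assumption 1 show that the outputs differ by $O(\eta^2)$ in $L^1$, and that
$$GA(\nu,\epsilon)\le C\min\{1,\eta^2\}.\tag{13}$$

Choose an optimal coupling for $W_p$, and put $\delta=\gamma/\epsilon$. Then $\beta\le\delta^{\min\{p,s\}}$.

For finite $p$, we have $m\le C\delta^p$, and Lemma 1 bounds $\Xi$ under Assumption 2. Using also $m\le C\beta$,
$$\eta^2\le C\Big(\epsilon^2+\delta^{\min\{p,s\}}+(\delta^p/\epsilon)^{d/(d-1)}\Big).$$
For $p=\infty$, either $\delta\le c_0$ and $m=\Xi=0$, or the bound $GA\le C$ suffices. This proves the upper bounds in Theorem 1 and Proposition 1.

### A.6 The Lower Bound in Theorem 1

Take $\phi$ and $\lambda$ from Lemma 2. For a small constant $c$, the functions
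$$f=c\big(\bar\phi+\|\bar\phi\|_\infty\big),\qquad g=c\big(e^{-\lambda}\bar\phi+\|\bar\phi\|_\infty\big)$$
satisfy Assumption 1. Since $f\ge0$, some network in $\mathcal H$ outputs $e^{-\mathcal L}f$ on the manifold and $e^{-L_\nu}f$ on the graph. Its manifold risk is zero. Hence
$$GA(\nu,\epsilon)\ge c\|(e^{-A}-e^{-\lambda})T\phi\|_1\ge c'\big(\lambda\|T\phi\|_2^2-\mathcal E(T\phi,T\phi)\big).\tag{14}$$
The second inequality follows by pairing with the bounded function $T\phi$ and using $e^{-y}-e^{-\lambda}\ge e^{-\lambda}(\lambda-y)$.

**Bias.** For $\nu=\mu$, inequalities (3) and (14) give $GA\ge c\epsilon^2$.

**Normal noise.** Let $Z=X+\epsilon V$. Given $X$, let $V=0$ with probability $1-q$. Otherwise, let $V$ be uniform on the sphere of radius $t\le t_0\le c_0$ in the normal space at $X$. Then $T\phi=J\phi$ and $W_p(\mu,\nu)\le\epsilon tq^{1/p}$.

Only pairs with $|X-X'|\le2\epsilon$ matter. For them, $|(X-X')\cdot V|\le C\epsilon^2|V|$, and likewise for $V'$. Put $y=|X-X'|^2/\epsilon^2$ and $y+y_1=|Z-Z'|^2/\epsilon^2$. Conditionally on $X,X'$,
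$$\mathbb Ey_1=2qt^2,\qquad \mathbb Ey_1^2\le Cqt^2(\epsilon^2+t^2).$$
Taylor's formula gives
$$\mathbb E\kappa(y+y_1)=\kappa(y)+2qt^2\kappa'(y)+O\big(qt^2(\epsilon^2+t^2)\big).$$
By Lemma 2, the energy of $\phi$ for the kernel $-\kappa'(|v|^2)$ tends to a positive limit as $\epsilon\to0$. For small $t_0$ and $\epsilon_0$, we conclude that $\mathcal E(T\phi,T\phi)\le\lambda-cqt^2$, so $GA\ge cqt^2$.

For $p\ge2$, choose $q=1$ and $t=t_0\min\{1,\delta\}$. For $p<2$, choose $t=t_0$ and $q=\min\{1,\delta^p\}$. In both cases $W_p(\mu,\nu)\le\gamma$ and $GA\ge c\min\{1,\delta^{\min\{p,2\}}\}$.

**An isolated ball.** Let $x_0$ maximize $\phi$, so that $\phi(x_0)>0$. Fix a small $r_1$ such that $\inf\phi-e^{-\lambda}\sup\phi\ge c$ on $\mathcal M\cap\bar B(x_0,r_1)$. We may assume $\epsilon_0\le r_1$.

For $0<h\le r\le r_1$, move every point $\Gamma_{x_0}(v)$ with $r<|v|<r+2h$ to $\Gamma_{x_0}(rv/|v|)$. Call the resulting measure $\nu_{h,r}$. A mass of at most $Chr^{d-1}$ moves by at most $Ch$, so
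$$W_p(\mu,\nu_{h,r})^p\le Ch^{p+1}r^{d-1}.\tag{15}$$
If $\epsilon\le h$, no edge leaves $\bar B(x_0,r)$. On that ball, $e^{-L_\nu}\phi$ is therefore at least the infimum of $\phi$ over the ball. By (14),
$$GA(\nu_{h,r},\epsilon)\ge cr^d\qquad(\epsilon\le h).\tag{16}$$

Take $h=\epsilon$ and $r=\min\{r_1,c(\gamma^p/\epsilon^{p+1})^{1/(d-1)}\}$. If $r\ge\epsilon$, then (15) and (16) give the third term of (1). If $r<\epsilon$, then $r^d\le\epsilon^2$, and the bias already gives it. The maximum of the three lower bounds proves Theorem 1. $\square$

### A.7 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Put $q=\min\{p,2\}$. The second and third terms of (1) decrease with $\epsilon$. They equal $\epsilon^2$ at $\epsilon=\gamma^{q/(q+2)}$ and $\epsilon=\gamma^{p/(p+p_*)}$, respectively. Since $p_*\ge2$, the larger of these values is $\gamma^{\theta/2}$. This proves (i) and (iii).

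For (ii) with $p\ge p_*$, translate $\mu$ by distance $\gamma$. Take $\mathbf H=0$ and a target that is positive and affine near $\mathcal M$, with fixed nonzero slope in the direction of translation. The gap is at least $c\gamma$ for every bandwidth.

For $p<p_*$, take $\nu=\nu_{h,r}$ with $h=c\gamma^{p/(p+p_*)}$ and $r=h^{2/d}$. By (15), $W_p^p\le Ch^{p+p_*}\le\gamma^p$. For $\epsilon\le h$, inequality (16) gives $GA\ge ch^2$.

Suppose instead that $\epsilon>h$. The moved mass is at most $Cr^d=Ch^2$, so $\|T\phi\|_2^2\ge1-Ch^3$. Pairs of unmoved points contribute at most $\lambda-c\epsilon^2$ to $\mathcal E(T\phi,T\phi)$, by (3).

On an edge with a moved endpoint, $|X-X'|\le C\epsilon$. Also $|\partial T\phi|\le C\epsilon(r+\epsilon)$, since $\nabla\phi(x_0)=0$. These edges therefore contribute at most $Ch^2(r+\epsilon)^2$. For small $\epsilon_0$ and $\gamma_0$, inequality (14) gives
$$GA\ge c\epsilon^2-Ch^2(r+\epsilon)^2-Ch^3\ge c'h^2 .$$
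Since $h^2\asymp\gamma^\theta$, this proves (ii). $\square$

*Proof of Corollary 1.* By [6, Theorem 2], the empirical measure of the $x_i$ is within $C\gamma_N$ of $\mu$ in $W_\infty$, with probability at least $1-C/N$. Compose that coupling with $x_i\mapsto z_i$.

If $\alpha=0$, then $W_p(\mu,\nu)\le C\epsilon^2$, and Theorem 1 gives $GA\le C\epsilon^2$.

Otherwise, off an event of probability at most $\alpha\le\epsilon^{p_*}$, the $L^{p_*}$ norm of $U$ is at most $C\epsilon$. Hence $m\le C\epsilon^{p_*}$, $\beta\le C\epsilon^2$ and $\Xi\le2\Lambda m$. Since $(p_*-1)d/(d-1)=2$, we have $\eta^2\le C\epsilon^2$. Apply (13). $\square$

### A.8 Proof of Proposition 1

The upper bound was proved in Section A.5. Its middle term is at most $\epsilon^2$ when $\epsilon\ge\gamma^{1/3}$, which gives Theorem 2(i) for $p\le p_*/2$. Neither the bias bound nor the proof of Theorem 2(ii) used smoothness of $K$.

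On the torus, use angles $(\vartheta_1,\vartheta_2)$. Round $\vartheta_1$ to the nearest multiple of $2\pi/n$ to obtain $\nu_n$, with $W_\infty(\mu,\nu_n)\le\pi/n$. For large $n\epsilon$, the cap is inactive.

By translation invariance, $\cos\vartheta_1$ is an eigenfunction of $\mathcal L$, $L_\mu$ and $L_{\nu_n}$. Its eigenvalue for $L_\mu$ is $\int F_\epsilon$. Its eigenvalue for $L_{\nu_n}$ is the Riemann sum of $F_\epsilon$ on $\frac{2\pi}{n\epsilon}\mathbb Z$. Here
$$F_\epsilon(t)=c\,\epsilon^{-3}(1-\cos\epsilon t)\arcsin\sqrt{\epsilon^2/4-\sin^2(\epsilon t/2)}$$
for $|t|\le t_\epsilon=(2/\epsilon)\arcsin(\epsilon/2)$, and $F_\epsilon=0$ elsewhere.

We can write $F_\epsilon(t)=b_\epsilon(t)(t_\epsilon^2-t^2)_+^{1/2}$, where $b_\epsilon$ is even and converges smoothly to a positive multiple of $t^2$. Replacing $b_\epsilon(t)$ by $b_\epsilon(t_\epsilon)$ changes $F_\epsilon$ by a function bounded in $W^{2,1}(\mathbb R)$. The Fourier transform of $(t_\epsilon^2-t^2)_+^{1/2}$ is $\pi t_\epsilon J_1(t_\epsilon\xi)/\xi$. The asymptotics of the Bessel function $J_1$ thus give
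$$\widehat F_\epsilon(\xi)=c_\epsilon\,\xi^{-3/2}\cos(t_\epsilon\xi-3\pi/4)+O(\xi^{-2}),\qquad c_\epsilon\asymp1 .$$
By Poisson summation, the two eigenvalues differ by
$$2c_\epsilon(n\epsilon)^{-3/2}S(t_\epsilon n\epsilon)+O\big((n\epsilon)^{-2}\big),\qquad S(y)=\sum_{j\ge1}j^{-3/2}\cos(jy-3\pi/4).$$

The function $S$ is continuous and $2\pi$-periodic, and $S(0)\ne0$. Choose $n\in[\pi/\gamma,\pi/\gamma+C/\epsilon]$ such that $t_\epsilon n\epsilon$ is within $2\epsilon$ of $2\pi\mathbb Z$. For small $\delta=\gamma/\epsilon$, the two eigenvalues are bounded and differ by at least $c\delta^{3/2}$.

Apply the first inequality in (14) with $\phi=\sqrt2\cos\vartheta_1$. One of $\mu$ and $\nu_n$ then has gap at least $c\delta^{3/2}$. By monotonicity in $\gamma$ and the bias bound, the worst-case gap is at least
$$c\big(\epsilon^2+\min\{1,\gamma/\epsilon\}^{3/2}\big)\ge c'\gamma^{6/7}.\qquad\square$$

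### A.9 Proof of Proposition 2

For an optimal coupling, $m=\Xi=0$ and $\eta^2\le\epsilon^2+\gamma^2/\epsilon^2$. Regard $L^2(\nu)$ as a subspace of $L^2(\Omega)$. Let $(\lambda_j,\phi_j)$ be the eigenpairs of $\mathcal L$, and let $\mathcal V$ be the span of the first $n\ge k$ eigenfunctions.

By (7) and Lemma 4(b), the forms $\langle Tu,Tv\rangle$ and $\mathcal E(Tu,Tv)$ on $\mathcal V$ are within $C_n\eta^2$ of $\langle u,v\rangle$ and $\langle\mathcal Lu,v\rangle$. The min–max principle gives $\lambda_k(L_\nu)\le\lambda_k+C_n\eta^2$.

Let $w\perp T\mathcal V$ and $u\in\mathcal V$. By Lemma 4(a) and (7),
$$|\mathcal E(Tu,w)|\le C_n\eta\|u\|_2\|w\|_* .\tag{17}$$
Lemma 3 gives $\|w-J\tilde w\|_2\le C\epsilon\|w\|_*$ and $\|\tilde w\|_{H^1}\le C\|w\|_*$. By (7), the projection of $\tilde w$ onto $\mathcal V$ has norm at most $C_n\eta\|w\|_*$. Therefore
$$\|w\|_2\le\big(C\lambda_{n+1}^{-1/2}+C_n\eta\big)\|w\|_* .$$
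Choose $n$ large and then $\eta$ small, so that $\|w\|_*^2\ge2(\lambda_k+2)\|w\|_2^2$. By (17) and Young's inequality,
$$\mathcal E(Tu+w,Tu+w)\ge\mathcal E(Tu,Tu)-C_k\eta^2\|Tu\|_2^2+(\lambda_k+1)\|w\|_2^2 .$$
The right side is block diagonal, so min–max gives $\lambda_k(L_\nu)\ge\lambda_k-C_k\eta^2$.

Finally, write a corresponding unit eigenvector as $\psi=Tu+w$ with $w\perp T\mathcal V$. Testing its equation against $w$ gives
$$\|w\|_*^2+\mathcal E(Tu,w)=\big(\lambda_k(L_\nu)+1\big)\|w\|_2^2\le\tfrac12\|w\|_*^2 .$$
By (17), $\|w\|_*\le C_k\eta$. Testing against $T\phi_j$ for $j\le n$, and using Lemma 4(a) and (7), gives
$$\big(\lambda_k(L_\nu)-\lambda_j\big)\langle\psi,T\phi_j\rangle=O_k(\eta).$$
Thus every coefficient of $u$ outside the $\lambda_k$-eigenspace is $O_k(\eta)$, which proves the eigenvector bound. $\square$
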